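# ON THE LIPSCHITZ CONTINUITY OF THE SOLUTION MAP OF THE LINEAR COMPLEMENTARITY PROBLEM ON A SUBSPACE

Claude

*Autonomous unpublished manuscript*

Abstract: *The solution map of a linear complementarity problem of order $n$ is single-valued whenever it is nonempty-valued and Lipschitzian on $\mathbb{R}^n$. Answering a question of Sznajder and Gowda in this setting, we determine when $\mathbb{R}^n$ can be replaced by a nonzero subspace. For $n\ge 3$, no proper subspace works for all matrices, or even for all nondegenerate Q-matrices. For $n\ge 4$, we characterize by a sign condition the subspaces that work for almost all matrices. Their least dimension is $\lceil n/2\rceil+1$, and among subspaces in general position it is $\lfloor 2n/3\rfloor+1$.*

## 1 Introduction

For $M\in\mathbb{R}^{n\times n}$, the linear complementarity problem LCP$(M,q)$ has the solution set

$$S(q):=\{x: x\ge 0,\ Mx+q\ge 0,\ x^T(Mx+q)=0\}.$$

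By a theorem of Murthy, Parthasarathy, and Sabatini [10], $S$ is single-valued if it is nonempty-valued and Lipschitzian on $\mathbb{R}^n$. This was extended to affine variational inequalities in [6], and to horizontal, vertical, and mixed problems by Sznajder and Gowda [12]. In Section 3 of [12] they ask whether the implication survives when the right-hand side of a piecewise affine equation is confined to a subspace $Y$. They leave this open even for branching number at most four, a condition that the LCP satisfies.

Isolated counterexamples are easy to find, since the solution map of a nondegenerate Q-matrix is Lipschitzian on every line through the origin. Our aim is to decide, for the LCP, which nonzero subspaces are large enough. We first show that for $n\ge3$ every proper one admits a counterexample. For some subspaces, however, the counterexamples form a set of measure zero. For $n\ge 4$ we describe these subspaces completely. One of them, for even $n$, is

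$$\{q:\ q_1-q_2=q_3-q_4=\cdots=q_{n-1}-q_n\},$$

of dimension $n/2+1$. On every nonzero subspace of smaller dimension, the implication fails for an open set of matrices.

The results known to us that deduce uniqueness from Lipschitz continuity, including the local theorem of Dontchev and Rockafellar [5] and recent work such as [11], allow the right-hand side to move in every direction. Restricted families of right-hand sides have been studied from other points of view: algorithms for sufficient matrices [2], bifurcations along a path [1], and continuous selections [7]. We know of no earlier answer to the question of [12].

## 2 Preliminaries

We write $z^+$ and $z^-$ for the positive and negative parts of $z$, $e_j$ for the unit vectors, and $\mathbf 1$ for a vector of ones. For $\alpha\subseteq\{1,\dots,n\}$ with complement $\bar\alpha$, let $\mathbb{R}^\alpha$ be the space of vectors supported in $\alpha$, let $\mathbb{R}^\alpha_+$ be its nonnegative cone, and let $\Omega_\alpha:=\{z: z_\alpha\ge0,\ z_{\bar\alpha}\le 0\}$. A matrix $M$ is *nondegenerate* if its principal minors are nonzero. It is a *Q-matrix* if $S(q)\neq\emptyset$ for all $q$. The letter $Y$ denotes a nonzero subspace of $\mathbb{R}^n$, of dimension $d$ and codimension $c$.

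A multifunction $G$ is *Lipschitzian on* a set if it is nonempty-valued there and, for some $L$, satisfies $G(q)\subseteq G(q')+L\|q-q'\|\mathbb{B}$ for all $q,q'$ in the set. Here $\mathbb{B}$ is the unit ball. A piecewise affine function is *coherently oriented* if the determinants of its pieces have one nonzero sign. Its *branching number* is the largest number of pieces around a face of codimension two. We use two results from [6] and [9], which are also stated in Section 2 of [12].

**Theorem 1** *Suppose that the graph of a multifunction is a finite union of polyhedra and its domain is convex. Then it is Lipschitzian on its domain if and only if it is lower semicontinuous there.*

**Theorem 2** *Let $f:\mathbb{R}^n\to\mathbb{R}^n$ be piecewise affine. Then $f^{-1}$ is Lipschitzian on $\mathbb{R}^n$ if and only if $f$ is coherently oriented. If the branching number is at most four, this holds if and only if $f$ is a homeomorphism.*

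An *orthant function* is a map $f:\mathbb{R}^n\to\mathbb{R}^n$ with $f(z)=\sum_j \big(z_j^+f(e_j)+z_j^-f(-e_j)\big)$. Its branching number is at most four. Suppose that it is nonsingular on every orthant. We call an orthant *positive* or *negative* according to the sign of the determinant, and a point *regular* if all orthants containing it have the same sign. Theorem 2, applied to the directional derivative, shows that $f$ is a local homeomorphism at each regular point.

Such an $f$ is proper and has a degree, which is locally constant in the vectors $f(\pm e_j)$. If all preimages of a vector are regular, the degree is the sum of their signs; see Chapter 6 of [3].

For a matrix $M$, put $f_M(z):=Mz^+-z^-$. Its determinant on $\Omega_\alpha$ is $\det M_{\alpha\alpha}$, and $f_M(z)=z$ for $z\le0$. The map $x\mapsto x-(Mx+q)$ is a bijection of $S(q)$ onto $f_M^{-1}(-q)$. We say that $M$ is *Lipschitzian on $Y$* if $S$ is. By Theorem 1, this means that

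$$f_M: X\to Y,\qquad X:=f_M^{-1}(Y),$$

is onto and open. Finally, let

$$\mathcal E(Y):=\{M:\ M \text{ is Lipschitzian on } Y \text{ and } |S(q)|>1 \text{ for some } q\in Y\}.$$

For a positive diagonal matrix $D$ we have $\mathcal E(DY)=D\,\mathcal E(Y)D^{-1}$, so the coordinates may be rescaled freely.

## 3 The main results

Theorem 2 gives $\mathcal E(\mathbb{R}^n)=\emptyset$. Our first result shows that for $n\geq 3$ no other nonzero subspace has this property. Its starting point is the familiar planar map that winds five sectors twice around the origin.

**Theorem 3** *Let $n\ge3$ and $0\ne\eta\in\mathbb{R}^n$. There is a nondegenerate Q-matrix that is Lipschitzian on $\eta^\perp$ and has $|S(q)|=2$ for all $q\in\eta^\perp$ outside a pointed convex cone. If $\eta$ has exactly two nonzero entries, there is a nonempty open set of such matrices.*

*In particular, $\mathcal E(Y)$ contains a nondegenerate Q-matrix whenever $\{0\}\ne Y\ne\mathbb{R}^n$.*

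**Proof.** *Step 1: a function of degree two.* Partition $\{2,\dots,n\}$ into nonempty sets $\alpha$ and $\beta$, and fix $a\in\alpha$ and $b\in\beta$. Put $\omega_\alpha:=\sum_{j\in\alpha}z_j^-$ and $\omega_\beta:=\sum_{j\in\beta}z_j^-$. Define an orthant function by

$$
\begin{aligned}
f_1&=z_1-\omega_\alpha+\omega_\beta,\\
f_a&=z_a^++\omega_\alpha-2|z_1|, & f_j&=z_j-4z_a^+\quad (j\in\alpha\setminus\{a\}),\\
f_b&=z_b^++\omega_\beta-2|z_1|, & f_j&=z_j-4z_b^+\quad (j\in\beta\setminus\{b\}).
\end{aligned}
$$

Fix an orthant, and let $\sigma$ be the sign of $z_1$ on it. For $j\ne1,a,b$, use $f_j$ as a variable in place of $z_j$. This substitution has determinant one, and it reduces the determinant of $f$ to

$$
\det\begin{bmatrix}1&p_\alpha&-p_\beta\\-2\sigma&t_\alpha&0\\-2\sigma&0&t_\beta\end{bmatrix}
=t_\alpha t_\beta\big(1-2\sigma(\rho_\alpha-\rho_\beta)\big),\qquad \rho:=-p/t .
$$

Here $(p_\alpha,t_\alpha)=(1,-1)$ if $z_a$ is negative inside the orthant. Otherwise $(p_\alpha,t_\alpha)=(4k,1-4k)$, where $k$ counts the negative coordinates in $\alpha$. Thus $t_\alpha=1$ and $\rho_\alpha=0$ if $z_\alpha\ge0$ on the orthant, while in all other cases $t_\alpha<0$ and $1\le\rho_\alpha\le4/3$. The same holds for $\beta$. Hence no determinant vanishes, and the negative orthants are those whose interior points satisfy

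$$
z_1<0,\ z_\beta>0,\ z_\alpha\not>0\qquad\text{or}\qquad z_1>0,\ z_\alpha>0,\ z_\beta\not>0. \tag{1}
$$

The equation $f(z)=e_a+e_b$ reduces to $|z_a|=|z_b|=1+2|z_1|$ and $z_1=z_a^--z_b^-$. It has two solutions, with $z_1=0$ and $z_a=z_b=\pm1$. By (1), both lie in positive orthants only. So $f$ has degree two.

*Step 2: restriction to a hyperplane.* Let $\lambda:=e_1-\theta e_b$ and $\varphi:=\lambda^Tf$, where either $\theta=0$, or $\theta=1/4$ and $\beta=\{b\}$. The pairs $(\varphi(e_j),\varphi(-e_j))$ are as follows.

| | $j=1$ | $j\in\alpha$ | $j\in\beta$ |
|---|---|---|---|
| $\theta=0$ | $(1,-1)$ | $(0,-1)$ | $(0,1)$ |
| $\theta=1/4$ | $(3/2,-1/2)$ | $(0,-1)$ | $(-1/4,3/4)$ |

Let $Z:=\varphi^{-1}(0)$. By (1), $\varphi$ does not change sign on a negative orthant, and its zeros there lie in $\mathbb{R}^n_+$. So every point of $Z\setminus\mathbb{R}^n_+$ is regular and positive. Consequently, every vector of $\lambda^\perp$ outside the pointed cone $f(\mathbb{R}^n_+)$ has exactly two preimages. Since $\mathbb{R}^n_+$ is itself positive, the positive orthants cover $Z$.

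The function $h(z):=(\varphi(z),z_2,\dots,z_n)$ has positive determinants, so it is a homeomorphism. It maps $Z$ onto $\{0\}\times\mathbb{R}^{n-1}$. Thus $f:Z\to\lambda^\perp$ is represented in coordinates by

$$F(u):=(f_2,\dots,f_n)\big(h^{-1}(0,u)\big).$$

On the piece coming from an orthant $\Omega$, the function $F$ agrees with a linear map of determinant $\det (f|_\Omega)/\det (h|_\Omega)$. Therefore $F$ is coherently oriented. By Theorem 2, $f:Z\to\lambda^\perp$ is onto and open.

*Step 3: passage to an LCP.* We may permute the entries of $\eta$ and change its sign. If $\eta$ has a zero entry or entries of both signs, then, as $n\ge3$, we can arrange that $\eta_1\ne0$, $\eta_\alpha\le0$, and $\eta_\beta\ge0$. In this case take $\theta=0$. Otherwise we may assume $\eta<0$, and we take $\theta=1/4$. In both cases the table yields a nonsingular diagonal matrix $D$ with $\varphi(De_j)=\eta_j$ for all $j$.

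Let $B$ and $A$ have the columns $f(De_j)$ and $-f(-De_j)$, respectively, and put $M:=B^{-1}A$. For complementary $x,w\ge0$,

$$f(D(w-x))=B(w-Mx).$$

So $S(q)$ corresponds bijectively to $f^{-1}(Bq)$. The matrix $M$ is nondegenerate, and it is a Q-matrix because $f$ has nonzero degree. Since $\lambda^TB=\eta^T$, the matrix $B$ maps $\eta^\perp$ onto $\lambda^\perp$. Step 2 now gives the first assertion.

If $\eta$ has exactly two nonzero entries, place them instead in positions $1$ and $b$ and take $\theta=1/4$. A small change of $M$ changes only the vectors $f(-De_j)$, and now $\varphi(-De_j)\ne0$ for every $j$. The signs of the orthants, the degree, and the signs in the table are therefore preserved. Step 2 used nothing else, so the second assertion follows.

Finally, a proper nonzero subspace lies in some $\eta^\perp$ and is not contained in a pointed cone. ∎

In general these matrices are special, since some of their columns lie exactly in $\eta^\perp$. We therefore call $Y$ *rigid* if $\mathcal E(Y)$ has Lebesgue measure zero. For $\eta\in Y^\perp$, let $\nu(\eta)$ be the number of negative entries of $\eta$, and let

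$$\delta(\eta):=\dim\{\eta'\in Y^\perp:\ \operatorname{supp}\eta'\subseteq\operatorname{supp}\eta\}.$$

**Theorem 4** *Let $n\ge4$ and $Y\ne\{0\}$. The following are equivalent:*

(i) *$Y$ is rigid.*

(ii) *$\mathcal E(Y)$ has empty interior.*

(iii) *No $\eta\in Y^\perp$ has exactly two nonzero entries, and no $\eta\in Y^\perp$ satisfies $1\le\nu(\eta)\le\delta(\eta)$.*

The proof uses three lemmas. The first builds on a block whose only negative principal minor is its determinant. Such blocks are inverses of the N-matrices whose solutions were counted by Kojima and Saigal [8].

**Lemma 1** *If some $\eta\in Y^\perp$ satisfies $1\le\nu(\eta)\le\delta(\eta)$, then $\mathcal E(Y)$ has nonempty interior.*

**Proof.** Rescale so that $\eta$ equals $-1$, $1$, $0$ on sets $\alpha$, $\beta$, $\gamma$, respectively, and let $k:=|\alpha|$. Put

$$\hat Y:=Y+\mathbb{R}^\gamma,\qquad U:=\{u\in\mathbb{R}^\alpha:\mathbf 1^Tu=0\}.$$

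Both spaces lie in $\eta^\perp$, and $\dim\hat Y+\dim U=n-\delta(\eta)+k-1\le n-1$. Hence there are nonsingular matrices $T$ arbitrarily close to $I$ with

$$TU\subseteq\eta^\perp,\qquad TU\cap\hat Y=\{0\}. \tag{2}$$

Let $\Pi$ be the orthogonal projector onto $U$. With blocks indexed by $\alpha$ and $\bar\alpha$, define

$$M:=\begin{bmatrix}-I&\frac2k\mathbf 1\mathbf 1^T\\0&I\end{bmatrix}+t\,T\Pi .$$

A principal minor $\det M_{\mu\mu}$ is a polynomial in $t$ of degree at most $r:=\min(|\mu\cap\alpha|,k-1)$, with coefficients continuous in $T$. For $T=I$, the coefficient of $t^r$ is $-1$ if $\alpha\subseteq\mu$, and $1-|\mu\cap\alpha|/k>0$ otherwise. So for all $T$ in a small closed ball about $I$, and all $t$ beyond some $t_0$, the matrix $M$ is nondegenerate and

$$\Omega_\mu \text{ is negative if and only if } \alpha\subseteq\mu. \tag{3}$$

All these matrices have the same degree, and it is zero. Indeed, take $T=I$, $q_\alpha=-\mathbf 1$, and $q_{\bar\alpha}=0$. A solution would have $x_{\bar\alpha}=0$, and then the entries of $(Mx+q)_\alpha$ would have a negative sum.

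Fix $T$ in the ball satisfying (2). Let $g$ be the orthant function that is linear in $z_\alpha$ and agrees with $f_M$ where $z_\alpha\ge0$. By (3) and Theorem 2, $g$ is a homeomorphism. Also,

$$\eta^Tg(z)=\sum_{j\in\alpha}z_j-\sum_{j\in\beta}|z_j|-2\sum_{j\in\gamma}z_j^+. \tag{4}$$

Let $\Psi:=\{z:\min_{j\in\alpha}z_j\le0,\ z_\gamma\ge0\}$. We claim that for large $t$,

$$z\in\Psi,\ g(z)\in\hat Y\ \Longrightarrow\ z=0. \tag{5}$$

The unit vectors of $\Psi$ at which (4) vanishes form a compact set independent of $t$. On this set $\Pi z\ne0$, for otherwise $z_\alpha$ would be constant and nonpositive, and (4) would force $z=0$. By (2), the distance from $T\Pi z$ to $\hat Y$ is bounded away from zero there. Since $g(z)-tT\Pi z$ does not depend on $t$, the claim follows.

Fix such a $t$. Properties (3) and (5), and the degree, persist for all nearby matrices with their corresponding functions $g$. We use only these properties from now on.

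Let $y\in\hat Y$ and $z=g^{-1}(y)$. If $z_\alpha\not>0$, replace $z_\gamma$ by $z_\gamma^+$. This changes $g(z)$ by an element of $\mathbb{R}^\gamma$, so the new vector is zero by (5). Hence either $z_\alpha>0$, or else $z_\alpha=0$ and $y=z\le0$.

It follows that $g^{-1}$ is a continuous selection of $f_M^{-1}$ on $\hat Y$. It passes through every point of $f_M^{-1}(\hat Y)$ with $z_\alpha\ge0$, and all other points are regular and positive by (3). So $M$ is Lipschitzian on $\hat Y$. If $y\in Y$ and $y\not\le0$, then $g^{-1}(y)$ is regular and negative. As the degree is zero, $y$ has a second preimage. ∎

We call a nondegenerate matrix $M$ *generic* for $Y$ if the following holds for all index sets $\alpha$ and $\beta$:

$$Mx\in Y+\mathbb{R}^\beta \text{ for some } 0\neq x\in\mathbb{R}^\alpha\ \Longrightarrow\ M\mathbb{R}^\alpha+\mathbb{R}^\beta+Y=\mathbb{R}^n. \tag{6}$$

This says that the columns indexed by $\alpha$ have maximal rank modulo $Y+\mathbb{R}^\beta$. So almost every matrix is generic.

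**Lemma 2** *If $M$ is generic and Lipschitzian on $Y$, then every $z\in X$ with $z^+\ne0$ is regular.*

**Proof.** Let $\alpha$ and $\beta$ be the supports of $z^+$ and $z^-$. The conclusion of (6) holds for these sets. If $z$ is not regular, it lies in a common facet $\Phi$ of two orthants of opposite signs. Both orthants are mapped into the same closed half-space bounded by $H:=\operatorname{span}f_M(\Phi)$. Since $H\supseteq M\mathbb{R}^\alpha+\mathbb{R}^\beta$, we have $Y\not\subseteq H$.

Take $u$ in the relative interior of $\Phi$, and choose $v\in\mathbb{R}^\alpha$ and $v'\in\mathbb{R}^\beta$ with $f_M(u)+Mv+v'\in Y$. For large $s$, the point $sz+u+v+v'$ lies in $X$ and in the relative interior of $\Phi$. Its image is in $H$, and one of its neighborhoods is mapped into the half-space. Thus $f_M:X\to Y$ is not open, a contradiction. ∎

For an index set $\gamma$, put $Y_\gamma:=\{q_\gamma:q\in Y\}$. Its orthogonal complement in $\mathbb{R}^\gamma$ is $Y^\perp\cap\mathbb{R}^\gamma$. Hence $Y_\gamma$ inherits condition (iii).

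**Lemma 3** *Let $0\le p\in Y$ and $\gamma:=\{j:p_j=0\}\neq\emptyset$. If $M$ is Lipschitzian on $Y$, then $M_{\gamma\gamma}$ is Lipschitzian on $Y_\gamma$.*

**Proof.** Let $q\in Y$, let $x_\gamma$ solve LCP$(M_{\gamma\gamma},q_\gamma)$, and put $x_{\bar\gamma}=0$. For large $s$ we have $x\in S(q+sp)$ and $(Mx+q+sp)_{\bar\gamma}>0$. For $q'\in Y$ near $q$, there is $x'\in S(q'+sp)$ near $x$. Then $x'_{\bar\gamma}=0$, so $x'_\gamma$ solves LCP$(M_{\gamma\gamma},q'_\gamma)$.

Since the projection $Y\to Y_\gamma$ is open, this proves lower semicontinuity. The case $q=0$, $x=0$, together with homogeneity, proves solvability on $Y_\gamma$. Now apply Theorem 1. ∎

**Proof of Theorem 4.** Clearly (i) implies (ii). Theorem 3 and Lemma 1 show that (ii) implies (iii).

Assume (iii). We prove (i) by induction on $n$, and by Theorem 2 we may suppose $c\ge1$. Almost every $M$ is generic and satisfies $M_{\gamma\gamma}\notin\mathcal E(Y_\gamma)$ whenever $4\le|\gamma|<n$ and $Y_\gamma\neq\{0\}$. (For $n=4$ the second requirement is vacuous.) Let such an $M$ be Lipschitzian on $Y$. We must show that $f:=f_M$ is injective on $X$.

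Let $\pi$ be a $c\times n$ matrix with kernel $Y$, and let $W$ be the set of indices of its nonzero columns. The vectors with support $W$ are dense in $Y^\perp$, and they have $\delta=c$. In each of the two cases below we show that $d\ge3$, and we find a closed convex cone $R\subseteq Y\cap\Omega_\emptyset$ of dimension at most $d-2$ such that

$$X\setminus R \text{ is connected, and } f:X\setminus R\to Y \text{ is a local homeomorphism.} \tag{7}$$

This suffices. The set $Y\setminus R$ is simply connected: for $R=\{0\}$ because $d\ge3$, and otherwise because it is star-shaped about $-r$ for any nonzero $r\in R$. Since $f(R)=R$, the set $f^{-1}(Y\setminus R)$ arises from the connected manifold $X\setminus R$ by deleting a closed set of codimension at least two. It is therefore connected. As $f$ is proper, this set is a covering space of $Y\setminus R$, and so it is mapped bijectively. Lower semicontinuity extends uniqueness from the dense set $Y\setminus R$ to $Y$.

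*Case 1: no nonnegative vector of $Y^\perp$ has support $W$.* By (iii), every vector of $Y^\perp$ with support $W$ has at least $c+1$ entries of each sign. So $|W|\ge2c+2$ and $d\ge c+2\ge3$. Take $R:=\{0\}$.

By Lemma 2, the local assertion in (7) needs proof only at nonzero points $z\le0$ of $X$. Choose a generator $p$ of an extreme ray of $Y\cap\mathbb{R}^n_+$ with $\operatorname{supp}p\subseteq\operatorname{supp}z$, and let $\gamma$ be its zero set. Then $Y\cap\mathbb{R}^{\bar\gamma}=\mathbb{R}p$, so $\dim Y_\gamma=d-1$.

Either $Y_\gamma=\mathbb{R}^\gamma$ or $|\gamma|\ge4$. This is clear if $d\ge4$. If $d=3$, then $c=1$ and $|W|=n=4$, so $Y^\perp\cap\mathbb{R}^\gamma=\{0\}$ and the first alternative holds. By Lemma 3, together with Theorem 2 or the choice of $M$, the solution map of $M_{\gamma\gamma}$ is single-valued on $Y_\gamma$. Hence $f$ is injective on the neighborhood $\{z'\in X:z'_{\bar\gamma}<0\}$ of $z$. Being open, $f:X\to Y$ is a local homeomorphism at $z$.

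Thus $X\setminus\{0\}$ is a covering space of $Y\setminus\{0\}$, and each component $K$ maps onto $Y\setminus\{0\}$. Since $f(\mathbb{R}^n_+)$ is pointed, $K$ contains a point $z$ with $z^-\ne0$. By Carathéodory's theorem, there is $x\ge0$ with $\pi Mx=\pi Mz^+$ whose support $\alpha$ lies in that of $z^+$ and has at most $c$ elements. The segment from $z$ to $x-z^-$ stays in $X\setminus\{0\}$, so $K$ meets $\Omega_\alpha$.

There is a nonzero $p'\in Y\cap\mathbb{R}^{\bar\alpha}_+$. Otherwise Gordan's theorem would give $\eta\in Y^\perp$ with $\eta_{\bar\alpha}>0$, and a small perturbation of $\eta$ would have support $W$ and at most $c$ negative entries. The set $(X\cap\Omega_\alpha)\setminus\{0\}$ is convex and contains $-p'$, so $-p'\in K$. Every component therefore meets the convex set $(X\cap\Omega_\emptyset)\setminus\{0\}$. This proves (7).

*Case 2: some nonnegative vector of $Y^\perp$ has support $W$.* The cone $C:=\pi\mathbb{R}^n_+$ is then pointed. Define the *class* of an extreme ray $G$ of $C$ to be $\{j\in W:\pi e_j\in G\}$. Some linear functional is negative on $G\setminus\{0\}$ and positive on all other nonzero columns of $\pi$. By (iii), each class has at least $c+1$ elements.

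Take $R:=Y\cap\Omega_\emptyset=\{z\le0:z_W=0\}$, which has codimension $|W|-c$ in $Y$. If $c=1$, then $|W|\ge3$ by (iii), and $d=n-1\ge3$. If $c\ge2$, then $|W|\ge c(c+1)\ge c+4$. In both cases $d\ge3$ and $\dim R\le d-2$. Since $X\setminus R=\{z\in X:z^+\ne0\}$, Lemma 2 gives the local assertion in (7).

To prove connectedness, consider the pointed polyhedral cone $Q:=\{x\ge0:\pi Mx\in C\}$. It contains $z^+$ for every $z\in X$. Each nonzero face of $Q$ has the form

$$F=\{x\in\mathbb{R}^\alpha_+:\pi Mx\in G\},$$

where $G$ is a face of $C$, and where we take $\alpha$ and $G$ minimal. By (6),

$$|\alpha|=c+\dim F-\dim G. \tag{8}$$

Call $F$ *good* if $G\subseteq\pi\mathbb{R}^{\bar\alpha}_+$. This holds if $G=\{0\}$, if $|\alpha|\le c$, or if $G$ is a ray whose class is not contained in $\alpha$.

Suppose that $F$ is good and $0\ne x\in F$. Then the convex set $\{z\in X:z^+=x\}$ meets the convex set $(X\setminus R)\cap\Omega_\alpha$. So all $z\in X$ with $z^+\in F\setminus\{0\}$ lie in a single component of $X\setminus R$. By (8), every extreme ray of $Q$ is good, and hence determines a component.

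Every component arises in this way. Take $z\in X\setminus R$. If $\pi Mz^+=0$, then $z^+$ lies in a good face. Otherwise Carathéodory's theorem moves $z$, within its component, to a point whose positive part has at most $c$ nonzero entries and so lies in a good face. In either case that face contains an extreme ray.

Any two extreme rays of $Q$ are joined by a chain of two-dimensional faces. By (8), such a face $F$ is good unless $G$ is a ray and $\alpha$ is exactly its class, of size $c+1$. In that event choose $j\notin\alpha$. By (6),

$$\{x\in\mathbb{R}^{\alpha\cup\{j\}}_+:\pi Mx\in G\}$$

is a three-dimensional face containing $F$. All its other two-dimensional faces are good, and they join the two extreme rays of $F$. So all extreme rays determine the same component, which proves (7). ∎

## 4 Applications

Throughout this section $n\ge4$. For a hyperplane, Theorem 4 says that $\eta^\perp$ is rigid if and only if $\eta$ has at least three nonzero entries and neither sign occurs exactly once. We now turn to smaller subspaces.

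### 4.1 The least dimension

**Theorem 5** *Let $1\le d\le n$. A rigid subspace of dimension $d$ exists if and only if $d\ge n/2+1$. For every nonzero $Y$ of dimension less than $n/2+1$, the set $\mathcal E(Y)$ has nonempty interior.*

**Proof.** Suppose $d\ge n/2+1$, that is, $2c+2\le n$. Let

$$Y:=\{q:\ q_1-q_2=q_3-q_4=\cdots=q_{2c+1}-q_{2c+2}\}.$$

Then $Y^\perp$ consists of the vectors $(u_1,-u_1,\dots,u_{c+1},-u_{c+1},0,\dots,0)$ with $\sum u_i=0$. A nonzero $u$ has $s\ge2$ nonzero entries. The corresponding $\eta$ has $2s$ nonzero entries, $\nu(\eta)=s$, and $\delta(\eta)=s-1$. So (iii) holds.

Now suppose $d<n/2+1$. Then $n\le2c+1$ and $c\ge2$. The connected symmetric set $Y^\perp\setminus\{0\}$ cannot lie in $\mathbb{R}^n_+\cup(-\mathbb{R}^n_+)$. So it contains a vector $\eta$ with entries of both signs, and after a perturbation $\delta(\eta)=c$. One of $\pm\eta$ has between $1$ and $c$ negative entries. Lemma 1 applies. ∎

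### 4.2 Subspaces in general position

We say that $Y$ is *in general position* if all $d\times d$ minors of a basis matrix are nonzero. Equivalently, any $c$ entries of a vector of $Y^\perp$ can be prescribed freely and determine that vector.

**Theorem 6** *Let $1\le d\le n$. A rigid subspace of dimension $d$ in general position exists if and only if $d>2n/3$. In that range one may take*

$$Y=\{(P(1),\dots,P(n)):\ P \text{ is a polynomial of degree less than } d\}.$$

**Proof.** The case $c=0$ is Theorem 2, so let $c\geq 1$. The inequality $d>2n/3$ means $d\ge2c+1$. A nonzero vector $\eta$ orthogonal to the displayed space has at least $d$ sign changes, since otherwise some polynomial of degree less than $d$ would match its signs on its support. So $\eta$ has at least $c+1$ entries of each sign, and (iii) holds.

Conversely, let $Y$ be in general position with $d\le2c$, so that $c\ge2$. Take a nonzero $\eta\in Y^\perp$ with $c-1$ zero entries. After a change of sign, at most $c$ of its other $d+1$ entries are negative. If one of them is negative, perturb $\eta$ within $Y^\perp$ so that all the zeros become positive. If none is, make one zero negative and the others positive. The resulting vector has $1\le\nu\le c=\delta$, so (iii) fails. ∎

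The subspaces in Theorems 5 and 6 come from classical point configurations, those of Lawrence polytopes and cyclic polytopes [14]. Rigidity is also typical when the codimension is a small fraction of $n$. The estimate below follows the treatment of projected orthants in [4].

**Proposition 1** *A uniformly distributed subspace of codimension $c$, where $1\le c\le n/11$, is rigid with probability at least $1-2^{1-n/40}$.*

**Proof.** Let $Y$ be the kernel of a standard Gaussian $c\times n$ matrix. Condition (iii) holds if every nonzero $\eta\in Y^\perp$ has more than $c$ negative entries, that is, if no $n-c$ columns lie in a closed half-space through the origin. By Wendel's formula [13], a given set of $n-c$ columns does so with probability

$$2^{1+c-n}\sum_{i<c}\binom{n-c-1}{i}.$$

Both this sum and $\binom nc$ are at most $2^{0.44n}$, because the binary entropy of $1/11$ is below $0.44$. The union bound completes the proof. ∎

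### 4.3 The horizontal linear complementarity problem

For $A,B\in\mathbb{R}^{n\times n}$, the horizontal problem asks for $x,y\ge0$ with $Ax-By=q$ and $x^Ty=0$. Let $\mathcal H(Y)$ be the set of pairs $(A,B)$ whose solution map is Lipschitzian on $Y$ but not single-valued there. When both matrices vary, discarding a null set no longer helps.

**Theorem 7** *Let $\{0\}\ne Y\ne\mathbb{R}^n$. For a fixed nonsingular $B$, the set $\{A:(A,B)\in\mathcal H(Y)\}$ is null if and only if $B^{-1}Y$ is rigid. The set $\mathcal H(Y)$ itself is never null.*

**Proof.** The problem is equivalent to LCP$(B^{-1}A,-B^{-1}q)$, which gives the first statement. Fix $0\ne\eta\in Y^\perp$. For a nonempty open set of nonsingular $B$, the vector $B^T\eta\in(B^{-1}Y)^\perp$ has exactly one negative entry. Lemma 1 and Fubini's theorem give the second statement. ∎

## 5 Concluding Remarks

On $\mathbb{R}^n$, a Lipschitzian matrix is a P-matrix. This part of the theorem in [10] need not hold on a rigid subspace, even for almost all matrices. Let $s\in\{\pm1\}^n$ have entries of both signs, and put

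$$M:=I-\tfrac{2}{2n-1}ss^T.$$

The only negative orthant is $\mathbb{R}^n_+$, and the degree is one because $M$ is strictly copositive. Choose $v$ with entries in $(0,2)$ and $s^Tv=-1$. Then $\eta:=v+2s$ has the signs of $s$, and $\eta^TM=v^T>0$. So all nonzero points over $\eta^\perp$ are regular and positive. Thus $M$ and all nearby matrices have single-valued Lipschitzian solution maps on $\eta^\perp$, although none is a P-matrix. The hyperplane $\eta^\perp$ is rigid as soon as each sign occurs at least twice in $s$.

Our Theorem 3 also shows that the translation hypothesis (c) in Theorem 3 of [12] cannot be dropped. With $M$ and $\eta$ as in our theorem, the function $\psi(x,y):=(\min(x,y),\ \eta^T(y-Mx))$ is piecewise affine and onto, and its branching number is at most four. Adjoining $n-1$ further components of $y-Mx$, independent of $\eta$, gives a square system whose solution map is Lipschitzian but not single-valued.

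We have not classified the rigid subspaces for the vertical and mixed problems of [12].
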